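\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Regime Switching Bandits with Nonparametric Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a multi-armed bandit whose rewards are driven by one hidden finite-state Markov chain, with regret measured against the optimal belief-based policy. Zhou, Xiong, Chen and Gao proved a bound $O(T^{2/3}\sqrt{\log T})$ for finitely supported rewards under two rank conditions, and left continuous rewards open. We drop both rank conditions and let the reward distributions range over any class with finite Hellinger covering numbers $N(\eta)$. Our algorithm has regret at most $T^{1+o(1)}\inf_\eta\{\eta+\sqrt{\log (2N(\eta))/T}\}$. This is $T^{1/2+o(1)}$ for Bernoulli rewards and $T^{(s+1)/(2s+1)+o(1)}$ for $s$-H\"older densities bounded away from zero. A lower bound shows that the latter exponent is optimal for every $s>0$. When the rank conditions hold, the factor $T^{o(1)}$ in these rates can be replaced by a power of $\log T$.
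\end{abstract}

\section{Introduction}
In a multi-armed bandit (MAB) problem, an agent repeatedly pulls one of $I$ arms and learns about the arms from the rewards. In many applications all the arms respond to a common condition, such as the state of a market, which changes over time and cannot be seen. Zhou, Xiong, Chen and Gao \cite{Zhou} model this condition by a hidden Markov chain. Their benchmark is an oracle that knows the model and solves the resulting partially observable Markov decision process (POMDP). Their main theorem gives regret $O(T^{2/3}\sqrt{\log T})$ over $T$ periods. It requires rewards with finite support, an invertible transition matrix with positive entries, and a mean reward matrix of full row rank. The last condition rules out every model with more regimes than arms.

In this paper we keep only the positivity of the transition matrix, and treat the reward distributions nonparametrically. Continuous rewards are posed as an open problem in \cite{Zhou}. They cannot be reduced to Bernoulli rewards by random rounding, as they can in the classical MAB, because the oracle uses the exact value of each reward to infer the regime. To compete with it, the agent has to learn about the shapes of the distributions.

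\textbf{Our Contribution.}
The first contribution is the rate. Up to a factor $T^{o(1)}$, the regret per period is at most the classical entropy bound for estimating one reward distribution from $T$ independent samples (Theorem~\ref{thm:main}). The bound is uniform over models, including those that are not identifiable. The extra factor is polylogarithmic under the rank conditions of \cite{Zhou} (Theorem~\ref{thm:rank}). For H\"older densities we determine the minimax exponent (Theorem~\ref{thm:lower}).

The second is an algorithm that needs no parameter estimates. It draws a model at random, with a preference for high values and accurate past predictions. It follows that model's optimal policy until the model predicts badly or the episode becomes too long.

The third is a decoupling inequality (Proposition~\ref{prop:dec}): if the candidate models predict badly under their own policies, then they also predict badly under one another's policies. Beliefs remember about $\log T$ periods, so a comparison over all arm sequences would lose a power of $T$. We instead fix the table of potential rewards, and show that the prediction errors on this table are governed by matrices of rank $T^{o(1)}$. This holds although the class of models is infinite-dimensional.

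\textbf{Related Work.}
The approach of \cite{Zhou} was extended to finite POMDPs in \cite{Xiong}, again with exponent $2/3$. Known observation models are studied in \cite{Jafarnia,RussoA}. The closest improvement is by Russo, Metelli and Restelli \cite{RussoB}, who obtain $\tilde O(\sqrt T)$ with an unknown observation model. Their spectral method needs finitely many observations and an observability condition. The recent parameter recovery bounds of \cite{ZhangAmin} also concern finite models under rank conditions. Continuous observations are allowed in \cite{Liu}, for episodic problems under observability, and in \cite{Tan}, for a discounted criterion with densities bounded above and below. The statistical term in \cite{Tan} is $\tilde O(T^{3/4})$, with a coefficient that grows with the entropy of the class. In \cite{Li}, the hidden state is inferred from contexts. Table~\ref{tab} lists the closest results for the average reward criterion.

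\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Result & Observations & Rank conditions & Regret\\
\midrule
\cite{Zhou,Xiong} & finite & yes & $\tilde O(T^{2/3})$\\
\cite{RussoB} & finite & yes & $\tilde O(T^{1/2})$\\
Theorem~\ref{thm:main} & finite & no & $T^{1/2+o(1)}$\\
Theorem~\ref{thm:main} & $\log N(\eta)=O(\eta^{-d})$ & no & $T^{(d+1)/(d+2)+o(1)}$\\
Theorem~\ref{thm:rank} & $\log N(\eta)=O(\eta^{-d})$ & yes & $\tilde O(T^{(d+1)/(d+2)})$\\
\bottomrule
\end{tabular}
\caption{Regret against the optimal policy when the observation model is unknown. The papers \cite{Xiong,RussoB} allow actions to affect transitions. The exponent $(d+1)/(d+2)$ is optimal by Theorem~\ref{thm:lower}.}
\label{tab}
\end{table}

Several of our tools come from earlier work. Optimistic sampling and its analysis by decoupling are due to \cite{ZhangFG,Dann,Agarwal}, and are related to the information ratio of \cite{RVR}. Limiting an episode by the length of the previous one is an idea of \cite{Ouyang}. Our predictor is Soft-Bayes \cite{Orseau}, which we analyze through a bounded test statistic in the spirit of \cite{Baraud}. The entropy bound for density estimation goes back to Le Cam and Birg\'e; see \cite{YB}. Filter estimates like those in Appendix~\ref{app:est} appear in \cite{Cappe,DeCastro}. The lower bound uses Assouad's method \cite{Tsybakov}, and its exponent is familiar from bandits with covariates \cite{Rigollet}.

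\section{MAB with Regime Switching and General Rewards}
\subsection{Problem Formulation}
The regime $M_t$ is a Markov chain on $\{1,\dots,M\}$, $M\ge2$, with transition matrix $P$ and an arbitrary initial law. It is hidden, and the agent does not influence it. In period $t$ the agent pulls an arm $I_t\in\{1,\dots,I\}$ and observes a reward $R_t\in[0,1]$. Given the past, $M_t=m$ and $I_t=i$, the reward has law $Q_{m,i}$ and mean $\mu_{m,i}$. The three assumptions of \cite{Zhou} are as follows.

\begin{assumption}\label{a1} $P$ is nonsingular.\end{assumption}
\begin{assumption}\label{a2} The $M\times I$ matrix $\bm\mu=(\mu_{m,i})$ has rank $M$.\end{assumption}
\begin{assumption}\label{a3} Every entry of $P$ is at least $\epsilon>0$.\end{assumption}

\emph{Only Assumption~\ref{a3} is in force unless we say otherwise.} The laws $Q_{m,i}$ belong to a known class $\Q$. Write $h^2(Q,Q')=\int(\sqrt q-\sqrt{q'})^2$ for the squared Hellinger distance and $\TV(Q,Q')=\frac12\int|q-q'|$, so that $h^2/2\le\TV\le h$. Let $N(\eta)$ be the smallest size of an $\eta$-net of $(\Q,h)$. We assume that it is finite for all $\eta>0$, and put
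\[
\En_n=1+\inf_{\eta>0}\{n\eta^2+\log N(\eta)\}.
\]
The class is separable and hence dominated. We fix a dominating measure and a density $q$ for each $Q\in\Q$. The densities may vanish or be unbounded.

Let $\Theta$ be the set of all models $\theta=(P,(Q_{m,i}))$ that satisfy these conditions, and let $\theta^*$ be the true one. With $\|\cdot\|$ the largest $\ell_1$ norm of a row, define
\[
\dist(\theta,\theta')=\max\Big\{\|P-P'\|,\ \max_{m,i}h(Q_{m,i},Q'_{m,i})\Big\}.
\]
Let $\rho_\theta$ be the optimal long-run average reward of an agent who knows $\theta$ but does not see the regime, and let $\rho^*=\rho_{\theta^*}$. As in \cite{Zhou}, the regret is
\[
\Reg_T=T\rho^*-\sum_{t=1}^TR_t .
\]
Unless stated otherwise, $C,C_0,C_1,\dots$ depend only on $M,I,\epsilon$, and $C$ may change from line to line.

\subsection{The Belief MDP}
Beliefs are row vectors in the probability simplex $\B$. Let $\B_\epsilon$ be the set of beliefs whose entries are all at least $\epsilon$. It contains the uniform belief. For a model $\theta$, define the predictive law, the normalized likelihood vector and the belief update by
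\[
p_\theta(\cdot|b,i)=\sum_mb(m)Q_{m,i},\qquad
x^\theta(i,r)=\frac{(q_{m,i}(r))_m}{\sum_m q_{m,i}(r)},\qquad
H_\theta(b,i,r)=\frac{b\diag(x^\theta(i,r))P}{\langle b,x^\theta(i,r)\rangle}.
\]
If a denominator vanishes, the vector is taken to be uniform. Updated beliefs always lie in $\B_\epsilon$, and $\langle b,x^\theta\rangle\ge\epsilon$ for $b\in\B_\epsilon$. By Proposition~\ref{prop:span} below, there is a bounded bias function $v_\theta$ with
\begin{equation}\label{bellman}
\rho_\theta+v_\theta(b)=\max_i\int\big[r+v_\theta(H_\theta(b,i,r))\big]\,p_\theta(dr|b,i).
\end{equation}
We denote the smallest maximizer by $\pi_\theta(b)$.

\section{The OSES Algorithm}
We call the algorithm Optimistic Sampling with Early Stopping (OSES). It pulls any arm in period $1$. For $n=2,4,8,\dots$, periods $n,\dots,2n-1$ form a \emph{phase}, and the algorithm restarts in each phase. We describe one phase and renumber its periods $1,\dots,n$. Given $\delta\in(0,1)$, set
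\[
\eta=\sqrt{\En_n/n},\qquad \beta=\En_n+\log(n/\delta),\qquad \Gamma=\sqrt{n\beta},\qquad \delta'=\delta/(8n^2).
\]
Since $\log N(\eta)\le\En_n$, we can fix an $\eta$-net $\Theta_n\subset\Theta$ with $\log|\Theta_n|\le C(\En_n+\log n)\le C\beta$. Also $\log(1/\delta')\le C\beta$. In the analysis, $\theta^\circ$ is a fixed element of $\Theta_n$ with $\dist(\theta^\circ,\theta^*)\le\eta$.

\subsection{The Reference Predictor}
Every $\theta\in\Theta_n$ keeps a belief $b_t^\theta$, which starts uniform and is updated by $H_\theta$. Its prediction for the pulled arm is $p_t^\theta=p_\theta(\cdot|b_t^\theta,I_t)$. We use the same symbol for a law and its density. Starting from uniform weights, Soft-Bayes \cite{Orseau} computes
\begin{equation}\label{soft}
\bar p_t=\sum_{\theta\in\Theta_n} w_t(\theta)p_t^\theta,\qquad
w_{t+1}(\theta)=\frac{w_t(\theta)}2\Big(1+\frac{p_t^\theta(R_t)}{\bar p_t(R_t)}\Big),
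\end{equation}
where $0/0=1$. The \emph{loss} $\ell_t(\theta)=\TV(p_t^\theta,\bar p_t)$ is known to the agent.

Let $b_t^*\in\B_\epsilon$ be the true conditional law of the regime given the entire history, and let $p_t^*$ be the true conditional law of $R_t$. Put $\ell_t^*=\TV(p_t^*,\bar p_t)$ and $e_t(\theta)=\TV(p_t^\theta,p_t^*)$. Then $|e_t(\theta)-\ell_t(\theta)|\le\ell^*_t$. The next result, proved in Appendix~\ref{app:est}, lets us use the losses in place of the unknown errors $e_t$.

\begin{proposition}\label{prop:est}
We have $\rho_{\theta^\circ}\ge\rho^*-C\eta$. Under any policy, with probability at least $1-2\delta'$,
\[
\sum_{t\le n}\big(\ell_t(\theta^\circ)^2+(\ell_t^*)^2\big)\le C_0\beta .
\]
\end{proposition}

\subsection{The OSES Algorithm}
A phase is divided into episodes $E_1,E_2,\dots$, as shown in Algorithm~\ref{alg}. One model controls each episode, but all models are scored in every period.

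\begin{algorithm}[h]
\caption{One phase of OSES}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\tau_1=1$.
\FOR{$k=1,2,\dots$ until the phase ends}
\STATE Let $S_k(\theta)=\sum_{t\in E_1\cup\dots\cup E_{k-1}}\ell_t(\theta)^2$ and $E_k=\emptyset$.
\STATE Draw $\theta_k$ from the law $\nu_k(\theta)\propto\exp(\Gamma\rho_\theta-S_k(\theta))$ on $\Theta_n$.
\REPEAT
\STATE In the next period $t$, pull $I_t=\pi_{\theta_k}(b_t^{\theta_k})$, observe $R_t$, and add $t$ to $E_k$.
\STATE Record all losses. Update all beliefs and the weights \eqref{soft}.
\UNTIL{$\sum_{t\in E_k}\ell_t(\theta_k)^2\ge1$, or $|E_k|=\tau_k$, or the phase ends}
\STATE Set $\tau_{k+1}=2|E_k|$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Discussions on the OSES Algorithm}\label{sec:disc}
\textbf{Computations.} Like \cite{Zhou}, we assume that \eqref{bellman} can be solved for a given model. The net can be exponentially large. Our results are statistical, and we make no claim of computational efficiency.

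\textbf{Prior knowledge.} OSES uses $M,I,\epsilon$ and $\Q$. It does not use $T$ or any constant from the analysis. Remark~\ref{rem:unknown} removes the need for $M$ and $\epsilon$.

\textbf{Screening.} The following variant is used only in Theorem~\ref{thm:rank}. Suppose that $\log N(\eta)=O(\eta^{-d})$ as $\eta\to0$, with $d>0$, and put $\xi=n^{-1/(2d+4)}$. Let $\Lambda_\theta$ be the stationary law of three consecutive arm--reward pairs when arms are pulled uniformly at random. \emph{Screened OSES} begins each phase with $\lceil\sqrt n\rceil$ such pulls. From them it computes the minimum distance estimate $\hat\Lambda$ described in Appendix~\ref{app:rank}. It keeps the models in $\Theta_n$ with $\TV(\Lambda_\theta,\hat\Lambda)\le\sqrt\xi$, or all models if none qualifies or $n\le4$. It then runs Algorithm~\ref{alg} on these models for the rest of the phase.

\section{Regret Bound}
\begin{theorem}\label{thm:main}
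For every $\alpha>0$ there is a constant $C_\alpha$, depending only on $\alpha,M,I,\epsilon,\Q$, with the following property. For every $\theta^*\in\Theta$ and $\delta\in(0,1)$, with probability at least $1-\delta$, OSES satisfies
\[
\Reg_T\le C_\alpha T^{\alpha}\sqrt{T\big(\En_T+\log(T/\delta)\big)}\qquad\text{for all }T\ge1 .
\]
With $\delta=1/2$ it also satisfies $\E[\Reg_T]\le C_\alpha T^\alpha\sqrt{T\En_T}$.
\end{theorem}

The algorithm does not depend on $\alpha$, so the extra factor is $T^{o(1)}$. For rewards on a fixed finite set, $\En_T=O(\log T)$ and the regret is at most $T^{1/2+o(1)}$. If $\log N(\eta)=O(\eta^{-d})$, then $\sqrt{T\En_T}=O(T^{(d+1)/(d+2)})$. For example, let $\mathcal H_s$ be the class of Lebesgue densities $q\ge1/2$ on $[0,1]$ with H\"older norm $\|q\|_{C^s}\le2$. Then $d=1/s$ \cite[Theorem 2.7.1]{VW}, and the exponent is $(s+1)/(2s+1)$. For $s>1$ this is below the exponent obtained in \cite{Zhou} for Bernoulli rewards.

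\begin{theorem}\label{thm:rank}
Suppose that $\log N(\eta)=O(\eta^{-d})$ for some $d>0$ and that $\theta^*$ satisfies Assumptions~\ref{a1}--\ref{a3}. Then screened OSES with $\delta=1/2$ satisfies
\[
\E[\Reg_T]\le C'(\log T)^{C'}\sqrt{T\En_T}\qquad\text{for all }T\ge3,
\]
where $C'$ depends only on $M,I,\epsilon,\Q,d$ and the true $P$ and $\bm\mu$.
\end{theorem}

The exponent cannot be lowered in either theorem.

\begin{theorem}\label{thm:lower}
Let $M=I=2$, $\epsilon=1/4$ and $\Q=\mathcal H_s$ with $s>0$. For every $\alpha\in(0,1/2)$ there are $c>0$ and fixed matrices $P,\bm\mu$ satisfying Assumptions~\ref{a1}--\ref{a3} such that the following holds. For all large $T$ and every policy, some model in $\Theta$ with these $P$ and $\bm\mu$, started from the uniform law, has
\[
\E[\Reg_T]\ge c\,T^{\frac{s+1}{2s+1}-\alpha}.
\]
Consequently, the minimax expected regret over $\Theta$ is $T^{\frac{s+1}{2s+1}+o(1)}$.
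\end{theorem}

\begin{remark}[The constants]
The constant $C_\alpha$ involves no singular values and no bounds on the densities. It can nevertheless be very large. We do not claim polynomial dependence on $M$, $I$ or $1/\epsilon$.
\end{remark}

\begin{remark}[Unknown $M$ and $\epsilon$]\label{rem:unknown}
The proof bounds each phase separately. Run the phase of length $n$ with $(M,\epsilon)=(j,j^{-2})$, where $j=j(n)\to\infty$ so slowly that the corresponding constant $C_{1/j}$ is eventually at most $n^{1/j}$. Splitting one regime into equally likely copies embeds any fixed model with positive $P$ in these classes for all large $j$. Hence one algorithm, given only $I$ and $\Q$, has expected regret at most $T^{o(1)}\sqrt{T\En_T}$ on each such model.
\end{remark}

\section{Analysis: Proof of Theorem~\ref{thm:main}}\label{sec:proof}
The proof rests on two further propositions, which are proved in Appendices~\ref{app:span} and~\ref{app:dec}.

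\begin{proposition}[Bias span]\label{prop:span}
For each $\theta\in\Theta$, equation \eqref{bellman} has a solution $v_\theta:\B\to[0,1/\epsilon]$.
\end{proposition}

The integrand in \eqref{bellman} therefore lies in $[0,1+1/\epsilon]$. If $I_t=\pi_\theta(b_t^\theta)$ and $R_t$ has conditional law $p$, it follows that
\begin{equation}\label{sim}
\rho_\theta+v_\theta(b_t^\theta)\le\E\big[R_t+v_\theta(b_{t+1}^\theta)\mid\text{past}\big]+(1+1/\epsilon)\TV(p_t^\theta,p).
\end{equation}

Fix a phase and cut it off at a deterministic time $n'\le n$. Let $K$ be the number of episodes up to that time. Let $\E_k$ denote expectation given the history just before $\theta_k$ is drawn. Define
\[
W_k=\1\Big\{\sum_{t\in E_k}e_t(\theta_k)^2\le8\Big\}\sum_{t\in E_k}e_t(\theta_k),
\qquad
J_k=\sum_\theta\nu_k(\theta)\min\Big\{1,\sum_{t\in E_k}e_t(\theta)^2\Big\}.
\]
Here $W_k$ measures the error of the model in control, and $J_k$ the evidence gathered against an independently drawn model.

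\begin{proposition}[Decoupling]\label{prop:dec}
Let $\alpha>0$ and $A=n^\alpha$. If $n$ exceeds a threshold that depends only on $\alpha,M,I,\epsilon,\Q$, then in every episode
\begin{equation}\label{dec}
\E_kW_k\le A\Big(\sqrt{\tau_k\,\E_kJ_k}+\tau_k/n\Big).
\end{equation}
\end{proposition}

We also use a standard fact. If $Y_k\in[0,1]$ are adapted, with conditional means $\bar Y_k$, then for every real $\lambda$,
\begin{equation}\label{super}
\exp\Big(\lambda\sum_{k\le j} Y_k-(e^\lambda-1)\sum_{k\le j}\bar Y_k\Big)\quad\text{is a supermartingale in } j.
\end{equation}
Taking $\lambda=\pm1$ shows that each of the sums $\sum Y_k$ and $\sum\bar Y_k$ is, with probability at least $1-\delta'$, at most twice the other plus $2\log(1/\delta')$.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
We show that if \eqref{dec} holds with some $A\ge1$, then with probability at least $1-6\delta'$,
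\begin{equation}\label{phase}
\sum_{t\le n'}(\rho^*-R_t)\le CA^2(\log n)^3\,\Gamma .
\end{equation}
We work on the event of Proposition~\ref{prop:est}. Four more events will be used, each failing with probability at most $\delta'$. Write $n_k=|E_k|$ and $\sigma_k=\sum_{t\in E_k}(\ell_t^*)^2$. Then $\sum_k\sigma_k\le C_0\beta$, and always $\sum_{k\le K}\tau_k\le2n$.

\medskip\noindent{\it Step 1: Bounding the shortfall of the sampled models.}
Sum \eqref{sim} within each episode and apply the Azuma--Hoeffding inequality. With probability at least $1-\delta'$,
\[
\sum_k\sum_{t\in E_k}(\rho_{\theta_k}-R_t)\le K/\epsilon+C\sum_k\sum_{t\in E_k}e_t(\theta_k)+C\Gamma .
\]
An episode stopped by its loss has $\sum_{t\in E_k}\ell_t(\theta_k)\ge1$. Consecutive episodes stopped by their lengths double in length. Since $\sum_t\ell_t^*\le C\Gamma$, we get
\[
K\le(2+\log_2n)\Big(1+\sum_k\sum_{t\in E_k}\ell_t(\theta_k)\Big)
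\le C\log n\Big(\Gamma+\sum_k\sum_{t\in E_k}e_t(\theta_k)\Big).
\]
The stopping rule gives $\sum_{t\in E_k}\ell_t(\theta_k)^2\le2$. So the vector $e=(e_t(\theta_k))_{t\in E_k}$ satisfies $\|e\|_2\le\sqrt2+\sqrt{\sigma_k}$. If $\|e\|_2^2>8$, this forces $\|e\|_2\le2\sqrt{\sigma_k}$. In all cases, therefore, $\|e\|_1\le W_k+2\sqrt{n_k\sigma_k}$. Moreover, $\sum_k\sqrt{n_k\sigma_k}\le C\Gamma$.

Next, $0\le W_k\le\sqrt{8\tau_k}$. These ranges are predictable and their squares sum to at most $16n$. Hoeffding's lemma gives $\sum_kW_k\le\sum_k\E_kW_k+C\Gamma$ with probability at least $1-\delta'$. Using \eqref{dec}, we obtain
\begin{equation}\label{step1}
\sum_k\sum_{t\in E_k}(\rho_{\theta_k}-R_t)\le CA\log n\Big(\Gamma+\sum_k\sqrt{\tau_k\E_kJ_k}\Big).
\end{equation}

\noindent{\it Step 2: Bounding the total evidence.}
Let
\[
\Psi_k=\log\sum_{\theta\in\Theta_n}\exp\big(\Gamma(\rho_\theta-\rho^*)-S_k(\theta)\big).
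\]
This sequence is nonincreasing, and $\Psi_1\le\Gamma+C\beta$. Since $\Gamma\eta\le\beta$, the term $\theta^\circ$ shows that $\Psi_k\ge-C_1\beta$ for $k\le K+1$ on our event. Put $\Phi_k=\max\{\beta,\Psi_k+(C_1+1)\beta\}$. It is predictable and nonincreasing, and on our event it equals the second term. Thus
\[
\Phi_k-\Phi_{k+1}=-\log\sum_\theta\nu_k(\theta)e^{-\sum_{t\in E_k}\ell_t(\theta)^2}
\ge\frac12\sum_\theta\nu_k(\theta)\min\Big\{1,\sum_{t\in E_k}\ell_t(\theta)^2\Big\}.
\]
It follows that $J_k\le4(\Phi_k-\Phi_{k+1})+2\sigma_k$, and so
\[
\sum_kJ_k/\Phi_k\le4\log(\Phi_1/\beta)+2C_0\le C\log n .
\]
Apply \eqref{super} to $\beta J_k/\Phi_k\in[0,1]$. With probability at least $1-\delta'$, it gives $\sum_k\E_kJ_k/\Phi_k\le C\log n$. Let $U=\sum_kn_k\Phi_k$. Since $\tau_1=1$, $\tau_{k+1}=2n_k$ and $\Phi_k$ is nonincreasing, we have $\sum_k\tau_k\Phi_k\le3U$. By the Cauchy--Schwarz inequality,
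\begin{equation}\label{step2}
\sum_k\sqrt{\tau_k\E_kJ_k}\le C\sqrt{U\log n}.
\end{equation}

\noindent{\it Step 3: Using optimism and summing up.}
With probability at least $1-\delta'$, every draw has $\nu_k(\theta_k)\ge\delta'/(n|\Theta_n|)$. Then
\[
\Gamma(\rho_{\theta_k}-\rho^*)=\Psi_k+S_k(\theta_k)+\log\nu_k(\theta_k)\ge\Phi_k-C\beta .
\]
Hence $\sum_kn_k(\rho^*-\rho_{\theta_k})\le C\Gamma-U/\Gamma$. Together with \eqref{step1} and \eqref{step2}, this gives
\[
\sum_{t\le n'}(\rho^*-R_t)\le CA\Gamma\log n+CA(\log n)^{3/2}\sqrt U-U/\Gamma .
\]
Maximizing over $U\ge0$ proves \eqref{phase}.

Now use Proposition~\ref{prop:dec} with $\alpha/3$. Phases shorter than its threshold contribute a constant. The union over all phases and all $n'$ has probability at most $\sum_{n=2,4,\dots}6n\delta'\le\delta$. Summing \eqref{phase} over the dyadic $n\le T$ gives the first claim. For the second, note that for a given $n'$ the bound \eqref{phase} fails with probability at most $n^{-2}$, and its left side never exceeds $n$. \qed

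\section{Conclusion and Open Questions}
We have bounded the regret of regime switching bandits by the Hellinger entropy of the reward class, without identifiability, and found the optimal exponent for smooth densities. Three questions remain. We do not know whether the factor $T^{o(1)}$ can be made polylogarithmic for nonparametric classes without rank conditions. We do not know the rates when $P$ has zero entries. Finally, it would be useful to attain these rates without enumerating a net.

\appendix
\section{Proof of Proposition~\ref{prop:span}}\label{app:span}
Let $V$ be the optimal value function with discount factor $\gamma<1$. It is bounded, nonnegative and convex, being a supremum of linear functions of the belief. Take any $b\in\B$. Every updated belief dominates $\epsilon b$ entrywise, so it has the form $\epsilon b+(1-\epsilon)b'$ with $b'\in\B$. The discounted Bellman equation and convexity give
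\[
\sup V\le1+\epsilon V(b)+(1-\epsilon)\sup V .
\]
Thus $0\le V-\inf V\le1/\epsilon$.

Uniformly bounded convex functions are equi-Lipschitz on $\B_\epsilon$, which is a compact subset of the relative interior of $\B$. So along a sequence $\gamma\to1$, the functions $V-\inf V$ converge uniformly on $\B_\epsilon$, and $(1-\gamma)\inf V$ converges to some $\rho$. Updated beliefs lie in $\B_\epsilon$. The discounted equation therefore gives convergence on all of $\B$, and its limit is \eqref{bellman} with constant $\rho$. Summing that equation shows that every policy earns at most $T\rho+1/\epsilon$ in expectation, while the greedy policy earns at least $T\rho-1/\epsilon$. Hence $\rho=\rho_\theta$. \qed

\section{Proof of Proposition~\ref{prop:est}}\label{app:est}
We begin with two estimates for the filter.

\begin{lemma}\label{lem:forget}
Let $b_{t+1}=b_t\diag(x_t)P/\langle b_t,x_t\rangle$, where $b_1\in\B_\epsilon$, $x_t\in\B$ and $P$ satisfies Assumption~\ref{a3}. Let $b'_t$ be another such sequence, built from $b_1',x'_t,P'$. Then
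\[
\|b_t-b_t'\|_1\le C(1-\epsilon)^t+C\sum_{u<t}(1-\epsilon)^{t-u}\big(\|x_u-x_u'\|_1+\|P-P'\|\big).
\]
\end{lemma}
\begin{proof}
For any norm $|\cdot|$ and nonzero vectors $y,y'$,
\begin{equation}\label{normalize}
\big|\,y/|y|-y'/|y'|\,\big|\le2|y-y'|/|y| .
\end{equation}
Define column vectors $f_t=\1$ and $f_u=\diag(x_u)Pf_{u+1}$, and stochastic matrices
\[
P_u(m,m')=\frac{P(m,m')f_{u+1}(m')}{(Pf_{u+1})(m)}\ge\epsilon\,\frac{f_{u+1}(m')}{\|f_{u+1}\|_1}.
\]
Each $P_u$ contracts the $\ell_1$ distance between beliefs by the factor $1-\epsilon$. The filter started from $b$ at time $u$ reaches $\tilde bP_u\cdots P_{t-1}$ at time $t$, where $\tilde b(m)\propto b(m)f_u(m)$. By \eqref{normalize}, the map $b\mapsto\tilde b$ is $(2/\epsilon)$-Lipschitz on $\B_\epsilon$. So the filter from time $u$ to time $t$ is $(2/\epsilon)(1-\epsilon)^{t-u}$-Lipschitz there. Again by \eqref{normalize}, replacing $(x_u,P)$ by $(x_u',P')$ in one step moves the output of that step by at most $(2/\epsilon)\|x_u-x_u'\|_1+\|P-P'\|$. Replace the initial belief and then the steps, one at a time, and add the errors.
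\end{proof}

\begin{lemma}\label{lem:x}
For all $\theta,\theta',b,i$, we have $\int\|x^\theta(i,r)-x^{\theta'}(i,r)\|_1^2\,p_\theta(dr|b,i)\le16M\dist(\theta,\theta')^2$.
\end{lemma}
\begin{proof}
Let $y=(\sqrt{q_{m,i}(r)})_m$, and define $y'$ in the same way from $\theta'$. If $y\neq0$, the Cauchy--Schwarz inequality and \eqref{normalize} give
\[
\|x^\theta-x^{\theta'}\|_1\le2\big\|\sqrt{x^\theta}-\sqrt{x^{\theta'}}\big\|_2\le4\|y-y'\|_2/\|y\|_2 .
\]
This also holds when $y'=0$, since the right side is then $4$. The density of $p_\theta(\cdot|b,i)$ is at most $\|y\|_2^2$, and $\int\|y-y'\|_2^2\le M\dist(\theta,\theta')^2$.
\end{proof}

\noindent{\it The value of $\theta^\circ$.}
Run the filter and the policy of $\theta^*$ in the environment $\theta^\circ$, starting from the uniform belief. By Lemmas~\ref{lem:forget} and~\ref{lem:x}, the expected total variation distance between the predictions of the two models in period $t$ is at most $C\eta+C(1-\epsilon)^t$. Sum \eqref{sim} with $\theta=\theta^*$ and let the horizon grow. The policy earns at least $\rho^*-C\eta$ per period, so $\rho_{\theta^\circ}\ge\rho^*-C\eta$.

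\medskip\noindent{\it The predictions of $\theta^\circ$.}
Return to the true environment. By Lemma~\ref{lem:x} and \eqref{super}, with probability at least $1-\delta'$,
\[
\sum_{t\le n}\|x^{\theta^*}(I_t,R_t)-x^{\theta^\circ}(I_t,R_t)\|_1^2\le C\big(n\eta^2+\log(1/\delta')\big)\le C\beta .
\]
Lemma~\ref{lem:forget} and Young's convolution inequality then give $\sum_t\|b_t^*-b_t^{\theta^\circ}\|_1^2\le C\beta$. Write $p_t^\circ=p_t^{\theta^\circ}$ and $h_t=h(p_t^*,p_t^\circ)$. By convexity of $h^2$ and data processing,
\[
h_t\le\eta+h(b_t^*,b_t^{\theta^\circ})\le\eta+\epsilon^{-1/2}\|b_t^*-b_t^{\theta^\circ}\|_1 .
\]
Hence $\sum_th_t^2\le C\beta$.

\medskip\noindent{\it The reference predictor.}
Let $\psi_t=(p_t^\circ-\bar p_t)/(p_t^\circ+\bar p_t)$, taken to be $0$ where both densities vanish, and let $\Delta_t=\int\psi_t^2(p_t^\circ+\bar p_t)$. The Cauchy--Schwarz inequality gives $\ell_t(\theta^\circ)^2\le\Delta_t/2$. Since $\int\psi_t(p_t^\circ+\bar p_t)=0$, we have $\int\psi_tp_t^\circ=\Delta_t/2$. Now use $|\psi_t|\le1$ and
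\[
p_t^*-p_t^\circ=2\sqrt{p_t^\circ}\big(\sqrt{p_t^*}-\sqrt{p_t^\circ}\big)+\big(\sqrt{p_t^*}-\sqrt{p_t^\circ}\big)^2
\]
to get
\[
\int\psi_tp_t^*\ge\Delta_t/2-2\sqrt{\Delta_t}\,h_t-h_t^2\ge\Delta_t/4-5h_t^2 .
\]
So $\prod_t(1-\psi_t(R_t))\exp(\Delta_t/4-5h_t^2)$ is a nonnegative supermartingale. On the other hand, \eqref{soft} says that $1-\psi_t(R_t)=w_t(\theta^\circ)/w_{t+1}(\theta^\circ)$. Thus $\prod_t(1-\psi_t(R_t))\ge1/|\Theta_n|$. By Markov's inequality, with probability at least $1-\delta'$,
\[
\tfrac14\sum_t\Delta_t\le5\sum_th_t^2+\log(|\Theta_n|/\delta').
\]
The claim follows because $\ell_t^*\le\ell_t(\theta^\circ)+h_t$. \qed

\section{Proof of Proposition~\ref{prop:dec}}\label{app:dec}
Condition on the history before episode $k$. Write $\nu=\nu_k$ and $\tau=\tau_k$, and number the periods of the episode from $1$.

The arms do not affect the regime. We may therefore generate the rewards from a table: given the hidden path, let $X_{t,i}\sim Q^*_{M_t,i}$ be independent, and set $R_t=X_{t,I_t}$. The draw $\theta_k$ is independent of the table. For $\theta\in\Theta_n$, the \emph{run of $\theta$} is the episode that takes place on this table if $\theta_k=\theta$. Let $e_t(\theta',\theta)$ be the value of $e_t(\theta')$ in that run, and $0$ after the run has ended. Then
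\begin{align*}
\E_kW_k&=\E_k\sum_\theta\nu(\theta)\,\|e(\theta,\theta)\|_1\1\{\|e(\theta,\theta)\|_2^2\le8\},\\
\E_kJ_k&=\E_k\sum_{\theta',\theta}\nu(\theta')\nu(\theta)\min\{1,\|e(\theta',\theta)\|_2^2\}.
\end{align*}

Let $L=\lceil(5/\epsilon)\log n\rceil$. Consider an integer $g\ge1$, a number $\zeta\in(0,1)$, and a map $c:\Theta_n\to\Theta$ that assigns a \emph{center} to each model. An observation $(i,r)$ is \emph{atypical for $\theta'$} if $\|x^{\theta'}(i,r)-x^{c(\theta')}(i,r)\|_1>\zeta$. The ordered pair $(\theta',\theta)$ is \emph{regular} if every window of at most $L$ consecutive periods in the run of $\theta$ contains at most $g$ observations atypical for $\theta'$. We require three conditions.
\begin{itemize}
\item[(a)] The map $c$ takes at most $K_0$ values, and $\dist(\theta,c(\theta))\le\zeta$ for all $\theta\in\Theta_n$.
\item[(b)] $(4/\epsilon)^L\zeta^g\le n^{-4}$.
\item[(c)] For each pair $(\theta',\theta)$, the probability that it is irregular and $\|e(\theta',\theta)\|_2^2\le8$ is at most $n^{-4}$.
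\end{itemize}
With the constant $C_2$ from \eqref{ratio} below, put
\begin{equation}\label{D}
\kappa=e^{C_2(g+\zeta L)},\qquad r_0=M^2(M+1)\sum_{j\le2g}\binom Lj(IM^2)^j,\qquad D=7IK_0r_0\kappa^2 .
\end{equation}
In Sections~\ref{sub:rank} and~\ref{sub:graph} we assume (a)--(c), $D\le n$, and that $n$ is large in terms of $M,I,\epsilon$. We deduce \eqref{dec} with $A=10\sqrt{D^3\log_2n}$. The parameters are chosen in Section~\ref{sub:choice}.

\subsection{A Rank Bound}\label{sub:rank}
\begin{lemma}\label{lem:rank}
Fix the table, a period $t$ and a number $a\ge1/n$. Suppose that $\theta^1,\dots,\theta^J\in\Theta_n$ are such that all pairs $(\theta^j,\theta^l)$ are regular, including those with $j=l$, and
\[
e_t(\theta^j,\theta^j)>a,\qquad e_t(\theta^j,\theta^l)\le a/D\quad(j\ne l).
\]
Then $J\le IK_0r_0$.
\end{lemma}
\begin{proof}
Suppose not. All these runs reach period $t$. By the pigeonhole principle we may keep exactly $r_0+1$ models that have a common center $\bar\theta$ and whose runs pull a common arm $i$ in period $t$. We will construct a nonsingular matrix of size $r_0+1$ and rank at most $r_0$.

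\emph{Products along the runs.} Let $\mathcal W$ consist of the last $\min\{L,t-1\}$ periods before $t$. Let $i_u^l$ be the arm pulled in period $u$ of the run of $\theta^l$. For $u\in\mathcal W$ and any arm $i'$, define
\[
F^j_{u,i'}=\diag\big(x^{\theta^j}(i',X_{u,i'})\big)P^{\theta^j},
\]
and define $\bar F_{u,i'}$ in the same way from $\bar\theta$. These matrices do not depend on the run, because all runs read the same table. Let $b^j$ be the belief of $\theta^j$ at the start of the episode, and let $\bar b$ be uniform. With products taken in time order, put
\[
y(j,l)=b^j\prod_{u\in\mathcal W}F^j_{u,i_u^l},\qquad
z(j,l)=\|y(j,l)\|_1,\qquad
\bar z(l)=\Big\|\bar b\prod_{u\in\mathcal W}\bar F_{u,i^l_u}\Big\|_1 .
\]
The vector $y(j,l)/z(j,l)$ is within $n^{-4}$, in $\ell_1$, of the belief of $\theta^j$ in period $t$ of run $l$. Indeed, the two agree if $t-1\le L$. Otherwise Lemma~\ref{lem:forget} bounds their distance by $C(1-\epsilon)^L\le Cn^{-5}$.

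Each of $z(j,l)$ and $\bar z(l)$ is a product of filter normalizers $\langle b_u,x_u\rangle\in[\epsilon,1]$. In particular $\bar z(l)\ge\epsilon^L$. Denote the beliefs and likelihood vectors in the two products by $b_u,x_u$ and $\bar b_u,\bar x_u$. Regularity gives $\sum_u\|x_u-\bar x_u\|_1\le2g+\zeta L$. By Lemma~\ref{lem:forget} and (a),
\begin{equation}\label{ratio}
\Big|\log\frac{z(j,l)}{\bar z(l)}\Big|\le\frac1\epsilon\sum_{u\in\mathcal W}\big(\|b_u-\bar b_u\|_1+\|x_u-\bar x_u\|_1\big)\le C_2(g+\zeta L)=\log\kappa .
\end{equation}

\emph{A nearly diagonal matrix.} Let $p^{*,l}$ be the true predictive law in period $t$ of run $l$. Choose a set $Z_j\subset[0,1]$ to which the prediction of $\theta^j$, in period $t$ of its own run, gives mass more than $p^{*,j}(Z_j)+a$. Define
\begin{equation}\label{G}
G_{jl}=\frac1{\bar z(l)}\sum_m y_m(j,l)\big[Q^{\theta^j}_{m,i}(Z_j)-p^{*,l}(Z_j)\big].
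\end{equation}
By \eqref{ratio} and the hypotheses,
\begin{equation}\label{Gbounds}
G_{jj}\ge(a-n^{-4})/\kappa,\qquad |G_{jl}|\le\kappa(a/D+n^{-4})\quad(j\neq l).
\end{equation}

\emph{A low-rank approximation.} Write $F^j_{u,i'}=\bar F_{u,i'}+\Xi^j_{u,i'}$ and expand the product in $y(j,l)$. There is one term for each subset $\mathcal S\subset\mathcal W$, with $\Xi$ at the positions in $\mathcal S$ and $\bar F$ elsewhere. Let $\tilde G$ be obtained from \eqref{G} by keeping only the terms with $|\mathcal S|\le2g$.

We have $\|\bar F\|\le1$ and $\|\Xi\|\le2$ always, and $\|\Xi\|\le2\zeta$ at a typical observation. An omitted set $\mathcal S$ contains more than $g$ typical positions, so its term has $\ell_1$ norm at most $2^L\zeta^g$. There are at most $2^L$ terms, and $\bar z(l)\ge\epsilon^L$. By (b), $|G_{jl}-\tilde G_{jl}|\le n^{-4}$.

To bound the rank, let $\mathbf e_m$ be the unit column vectors and write
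\[
\Xi^j_{u,i_u^l}=\sum_{i',m,m'}\Xi^j_{u,i'}(m,m')\cdot\1\{i_u^l=i'\}\,\mathbf e_m\mathbf e_{m'}^\top .
\]
Each of these $IM^2$ summands is a scalar depending only on $j$ times a matrix depending only on $l$. The factors $\bar F_{u,i_u^l}$ depend only on $l$, and $b^j$ has $M$ coordinates depending only on $j$. So each coordinate of the term indexed by $\mathcal S$, viewed as a matrix in $(j,l)$, has rank at most $M(IM^2)^{|\mathcal S|}$. The bracket in \eqref{G} has rank at most $M+1$, since $p^{*,l}$ is a mixture of $Q^*_{1,i},\dots,Q^*_{M,i}$ with weights depending only on $l$. Rank is submultiplicative under entrywise products, and the division by $\bar z(l)$ only scales columns. Summing over $\mathcal S$ and $m$ gives $\operatorname{rank}\tilde G\le r_0$.

Finally, $a\ge1/n$ and $\kappa\le D\le n$. So \eqref{Gbounds} gives $\tilde G_{jj}\ge a/(2\kappa)$, and $|\tilde G_{jl}|\le3\kappa a/D$ for $j\ne l$. Since $D>6r_0\kappa^2$, the matrix $\tilde G$ is strictly diagonally dominant and hence nonsingular. This is the desired contradiction.
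\end{proof}

\subsection{From the Rank Bound to Decoupling}\label{sub:graph}
Let $\bar e_t(\theta)=e_t(\theta,\theta)$ if $(\theta,\theta)$ is regular and $\|e(\theta,\theta)\|_2^2\le8$. Let $\bar e_t(\theta)=0$ otherwise. For $t\le\tau$ and $a\in\{1/2,1/4,\dots,1/n\}$, put $V_{t,a}=\{\theta:a<\bar e_t(\theta)\le2a\}$. By (c) and the Cauchy--Schwarz inequality,
\begin{equation}\label{levels}
\E_kW_k\le\frac{2\tau}n+2\,\E_k\sum_{t,a}a\,\nu(V_{t,a})
\le\frac{2\tau}n+2\Big(\tau\log_2n\cdot\E_k\sum_{t,a}a^2\nu(V_{t,a})^2\Big)^{1/2}.
\end{equation}

Fix the table. Let $B_{t,a}$ be the set of pairs $(\theta',\theta)\in V_{t,a}^2$ that are irregular or have $e_t(\theta',\theta)>a/D$. It contains the diagonal. Form a graph on $V_{t,a}$ by joining two distinct models if one of their two ordered pairs is in $B_{t,a}$. By Lemma~\ref{lem:rank}, its independence number is at most $D$. For such a graph, the Motzkin--Straus theorem \cite{MS} states that the ordered pairs of equal or adjacent vertices have $\nu\otimes\nu$ mass at least $\nu(V_{t,a})^2/D$. Therefore
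\[
\sum_{t,a}a^2\nu(V_{t,a})^2\le2D\sum_{\theta',\theta}\nu(\theta')\nu(\theta)\sum_{t,a}a^2\1\{(\theta',\theta)\in B_{t,a}\}.
\]
For each $t$, the model $\theta$ lies in at most one set $V_{t,a}$. So the inner sum is always at most $\sum_t\bar e_t(\theta)^2\le8$. For a regular pair it is also at most $D^2\|e(\theta',\theta)\|_2^2$. In all cases it is at most
\[
8D^2\min\{1,\|e(\theta',\theta)\|_2^2\}+8\cdot\1\{(\theta',\theta)\text{ is irregular and }\|e(\theta',\theta)\|_2^2\le8\}.
\]
Taking expectations and using (c), we get
\[
\E_k\sum_{t,a}a^2\nu(V_{t,a})^2\le16D^3\E_kJ_k+16Dn^{-4}.
\]
With \eqref{levels}, this proves \eqref{dec} with $A=10\sqrt{D^3\log_2n}$.

\subsection{Choice of the Parameters}\label{sub:choice}
Fix $\gamma\in(0,1/4)$ and let $g=\lceil\gamma L\rceil$. Choose $\zeta>0$, independent of $n$, with
\[
\zeta\le\gamma,\qquad 2\zeta e^{2/\gamma}\le1,\qquad(4/\epsilon)\zeta^\gamma\le1/e .
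\]
Let $c(\theta)$ be a nearest point in a fixed finite net of $\Theta$ of radius $\zeta^{3/2}/(4\sqrt M)$. Then (a) holds with $K_0$ independent of $n$. Condition (b) holds because $e^{-L}\le n^{-5}$.

We check (c). By Lemma~\ref{lem:x} and Markov's inequality, any prediction of $\theta'$ gives probability at most $\zeta$ to the observations atypical for $\theta'$. So in period $t$ of the run of $\theta$, the true conditional probability of such an observation is at most $\zeta+e_t(\theta',\theta)$. On the event $\|e(\theta',\theta)\|_2^2\le8$, the sum of these probabilities over a window of length $L$ is at most $\zeta L+\sqrt{8L}$. This is at most $2\zeta L$ for large $n$. Apply \eqref{super} with $\lambda=2/\gamma$ to the indicators of atypical observations, set to zero after the run ends. The probability that this event holds and a given window has more than $g$ atypical observations is at most
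\[
\exp\big(-2g/\gamma+2\zeta Le^{2/\gamma}\big)\le e^{-L}\le n^{-5}.
\]
A union bound over at most $n$ starting points gives (c).

For $2g\le L$, the sum in \eqref{D} is at most $(eLIM^2/(2g))^{2g}$. Also $\log\kappa\le C\gamma L$ for large $n$. Hence $\log D\le C\gamma\log(1/\gamma)\log n$ once $n$ is large in terms of $\gamma,M,I,\epsilon,\Q$. Taking $\gamma$ small gives $D\le n$ and $10\sqrt{D^3\log_2n}\le n^\alpha$ for all large $n$. \qed

\section{Proof of Theorem~\ref{thm:rank}}\label{app:rank}
In this appendix, constants and the meaning of ``large $n$'' may depend on all the quantities listed in the theorem.

\medskip\noindent{\it Step 1: The screening estimate.}
Take a $\xi$-net $\Theta'$ of $\Theta$ with $\log|\Theta'|\le C\xi^{-d}$. For each ordered pair of its elements, form the set where the density of the first law $\Lambda_\theta$ exceeds that of the second. Let $\hat\Lambda$ be a law $\Lambda_\theta$, $\theta\in\Theta'$, that minimizes the largest discrepancy on these sets from the empirical law of the observed triples. Yatracos' inequality \cite[Chapter 6]{DL} states that
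\[
\TV(\hat\Lambda,\Lambda_{\theta^*})\le3\min_{\theta\in\Theta'}\TV(\Lambda_\theta,\Lambda_{\theta^*})+2\Delta,
\]
where $\Delta$ is the largest such discrepancy for $\Lambda_{\theta^*}$.

Stationary laws of regimes satisfy $\|\omega-\omega'\|_1\le\|P-P'\|/\epsilon$, so $\TV(\Lambda_\theta,\Lambda_{\theta'})\le C\dist(\theta,\theta')$. Three consecutive regimes, arms and rewards form a Markov chain whose three-step kernel dominates $\epsilon$ times a fixed law. By Hoeffding's inequality for such chains \cite{GO}, the frequency of a set over $n_0$ steps differs from its stationary probability by more than $a+C/n_0$ with probability at most $2e^{-n_0a^2/C}$. Here $n_0=\lceil\sqrt n\rceil-2$, and $\sqrt n\,\xi^2=\xi^{-d}$. A union bound over the $|\Theta'|^2$ sets gives $\Delta\le C\xi$ with probability at least $1-1/n$, for large $n$.

Work on this event. Since $\eta\le C\xi^2$, the model $\theta^\circ$ is kept. Every model that is kept has $\TV(\Lambda_\theta,\Lambda_{\theta^*})\le2\sqrt\xi$.

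\medskip\noindent{\it Step 2: The kept models are close to the truth.}
Replace each reward $r$ by a Bernoulli variable with mean $r$. This does not increase total variation. It maps $\Lambda_\theta$ to the finite tensor
\[
\sum_m\omega(m)\,(\tilde PO)_m\otimes O_m\otimes(PO)_m .
\]
Here $O$ is the $M\times2I$ matrix with entries $\mu_{m,i}/I$ and $(1-\mu_{m,i})/I$, the matrix $\tilde P$ is the time reversal of $P$, and subscripts denote rows.

For $\theta^*$, each of the three families of rows is linearly independent, by Assumptions~\ref{a1} and~\ref{a2}. In that case the decomposition into $M$ rank-one terms is unique up to order and scaling \cite{Kruskal}. The rows are probability vectors, which fixes the scaling. So any $(P,\bm\mu)$ with the same tensor is a relabeling of the true pair.

The tensor is a continuous semialgebraic function of $(P,\bm\mu)$ on a compact semialgebraic set. The \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} states that if $f_1,f_2$ are such real functions and $f_2$ vanishes wherever $f_1$ does, then $|f_2|\le C|f_1|^{a}$ for some $a>0$. Apply it to the distance between the tensors and the distance to the nearest relabeling. We find that, after relabeling, $(P,\bm\mu)$ is within $n^{-a_1}$ of the true pair for every kept model, where $a_1>0$ is a constant.

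For a set $Z\subset[0,1]$ and an arm $i$, we have under $\Lambda_\theta$
\[
\big(\E[R_1\1\{R_2\in Z\}\mid I_1=j,I_2=i]\big)_{j}=\bm\mu^\top\diag(\omega)P\,\big(Q_{m,i}(Z)\big)_m .
\]
The matrix $\bm\mu^\top\diag(\omega)P$ is injective for $\theta^*$. Subtract this identity for $\theta^*$ from the one for a relabeled kept model. This gives $|Q_{m,i}(Z)-Q^*_{m,i}(Z)|\le C(n^{-a_1}+\sqrt\xi)$, uniformly in $Z$. Recall that $h^2\le2\TV$. So there is $a_2>0$ such that, for large $n$, every kept model is within distance $n^{-2a_2}$ of a relabeling of $\theta^*$.

\medskip\noindent{\it Step 3: Decoupling.}
In Appendix~\ref{app:dec}, take these relabelings as the centers, so that $K_0=M!$, and let $\zeta=n^{-a_2}$. Then (a) holds. Apply Lemma~\ref{lem:x}, now integrating against the true predictive law. Each observation is atypical with conditional probability at most $16Mn^{-2a_2}$. A pair is therefore irregular with probability at most $n(16MLn^{-2a_2})^g$. Since $L=O(\log n)$, a sufficiently large constant $g$ gives both (b) and (c).

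Now $\kappa=O(1)$ and $D=O(L^{2g})$, so \eqref{dec} holds with $A$ polylogarithmic in $n$. Condition on the screening data. The proof of \eqref{phase} uses only that the set of models contains $\theta^\circ$ and has size at most $e^{C\beta}$, so it applies to the kept models. The screening pulls and the failure events add at most $\sqrt n+3$ to the expected regret of the phase. Summing over the phases proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}
{\it The models.}
Fix a smooth function $f_0$ supported in $(1/2,1)$ with $\int f_0=0$, $a:=\int yf_0(y)\,dy>0$ and $\|f_0\|_{C^s}\le1/4$. Fix a smooth function $\phi$ supported in $(0,1)$ with $|\phi|\le1$, $\int\phi=\int y\phi(y)\,dy=0$, and $\phi=1$ on some interval. Let $B=\lceil T^{1/(2s+1)}\rceil$ and $\Delta=c_0B^{-s}$. For $\sigma\in\{\pm1\}^B$, put
\[
f_\sigma(y)=f_0(y)+\Delta\sum_{j=1}^B\sigma_j\,\phi(2By-j+1).
\]
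If $c_0$ is small, then $\|f_\sigma\|_\infty\le\|f_\sigma\|_{C^s}\le1/2$. There are disjoint intervals $U_j\subset[0,1/2]$, each of length $c_1/B$, on which $f_\sigma=\sigma_j\Delta$.

In regime $\pm$, let $Y_t$ have density $1\pm f_\sigma$. Arm $1$ pays $Y_t$ and arm $2$ pays $1-Y_t$. All four reward densities lie in $\mathcal H_s$. Choose $\lambda\in(0,1/8]$ with $\log4\le\alpha\log(1/(2\lambda))$. The transition and mean matrices are
\[
P=\frac12\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix},\qquad
\bm\mu=\begin{pmatrix}1/2+a&1/2-a\\1/2-a&1/2+a\end{pmatrix}.
\]
They satisfy Assumptions~\ref{a1}--\ref{a3} and do not depend on $\sigma$ or $T$.

Both arms reveal $Y_t$, so the beliefs do not depend on the policy. Let $z_t=b_t(+)-b_t(-)$. The conditional density of $Y_t$ is $1+z_tf_\sigma\in[1/2,2]$, and
\begin{equation}\label{z}
z_1=0,\qquad z_{t+1}=\lambda\,\frac{z_t+f_\sigma(Y_t)}{1+z_tf_\sigma(Y_t)},\qquad|z_t|\le\lambda .
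\end{equation}
The two arms have conditional means $1/2\pm az_t$. By Appendix~\ref{app:span}, always pulling the better one earns at most $T\rho^*+4$ in expectation. Hence
\begin{equation}\label{myopic}
\E[\Reg_T]\ge2a\sum_{t\le T}\E\big[|z_t|\1\{I_t\text{ is the worse arm}\}\big]-4 .
\end{equation}

\noindent{\it Neighboring models are hard to distinguish.}
Let $\sigma'$ differ from $\sigma$ only in coordinate $j$, and let $z_t'$ be its filter on the same observations. We have $\int(f_\sigma-f_{\sigma'})^2\le2\Delta^2/B$. Both partial derivatives of the map in \eqref{z} lie in $[0,1/2]$. Thus
\[
(z_{t+1}-z'_{t+1})^2\le\tfrac12(z_t-z_t')^2+\tfrac12\big(f_\sigma(Y_t)-f_{\sigma'}(Y_t)\big)^2,
\]
and $\E_\sigma(z_t-z_t')^2\le4\Delta^2/B$ by induction. Use the chain rule and bound each Kullback--Leibler divergence by the $\chi^2$ divergence. The divergence between the two laws of $Y_1,\dots,Y_T$ is then at most
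\[
2\sum_{t\le T}\E_\sigma\int(z_tf_\sigma-z_t'f_{\sigma'})^2\le24T\Delta^2/B\le24c_0^2 .
\]
For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$.

\medskip\noindent{\it Neighboring models call for different arms.}
Let $k$ be the least integer with $(2\lambda)^k\le\Delta/6$. Then $k=O(\log T)$, and the choice of $\lambda$ gives $4^{-k}\ge\frac14(\Delta/6)^\alpha\ge c_2T^{-\alpha}$. For $t\ge k+2$, consider the event
\[
\mathcal A_{t,j}=\{Y_{t-k-1},\dots,Y_{t-2}\in[0,1/2],\ Y_{t-1}\in U_j\}.
\]
If $Y_u\le1/2$, then \eqref{z} gives $|z_{u+1}|\le2\lambda(|z_u|+\Delta)$. On $\mathcal A_{t,j}$ we therefore have $|z_{t-1}|\le(2\lambda)^k+\Delta/3\le\Delta/2$, and then $\sigma_jz_t\ge\lambda\Delta/4$. In the same way, $\sigma_jz_t'\le-\lambda\Delta/4$. So on this event, whichever arm is pulled loses at least $a\lambda\Delta/2$ in one of the two models.

The minimum of the two joint densities of $Y_1,\dots,Y_{t-k-2}$ integrates to at least $1/2$. All later conditional densities are at least $1/2$. Hence the minimum of the two joint densities of $Y_1,\dots,Y_{t-1}$ integrates over $\mathcal A_{t,j}$ to at least $4^{-k}c_1/(4B)$.

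For fixed $t$, the events $\mathcal A_{t,j}$ are disjoint. Average \eqref{myopic} over $\sigma$, pairing $\sigma$ with its $j$th neighbor on $\mathcal A_{t,j}$. For large $T$ this gives
\[
\max_\sigma\E_\sigma[\Reg_T]\ge(T-k-1)\,B\cdot\frac12\cdot\frac{a\lambda\Delta}2\cdot\frac{4^{-k}c_1}{4B}-4\ge c\,T^{\frac{s+1}{2s+1}-\alpha}.
\]
The minimax statement follows from this bound and Theorem~\ref{thm:main}, since $\alpha$ is arbitrary. \qed

\end{document}
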